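# Reading the loss of kernel and penalized smoothers from their residuals alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the error of a regression fit be recovered from its residuals when the data, the fit and the method are all withheld? For a fixed smooth curve observed on a regular grid, we construct one statistic of the residuals whose ratio to the average squared error tends to one in probability. The statistic is a multiscale Wasserstein distance to white noise. The convergence is uniform over local linear estimates with symmetric kernels, discrete smoothing splines, total variation denoising and trend filtering, with tuning parameters in specified polynomial ranges. Isotonic regression is included when the curve has positive slope. The errors may be independent or short-memory linear processes, with twenty moments and unknown law. Minimizing the statistic is therefore an asymptotically optimal way of choosing among all these fits. No rate of convergence is claimed.

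*AMS 2020 Subject Classifications:* Primary 62G08; secondary 62G20, 49Q22.

*Key words and phrases:* Nonparametric regression, residual whiteness, loss estimation, bandwidth selection, optimal transport, trend filtering.

## 1 Introduction

Consider the observations
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
where $m$ is an unknown function on $[0,1]$, identified with the vector of its values at the design points. A fit $\hat m\in\mathbb R^n$ has residuals $e=Y-\hat m$ and loss
$$d_A(\hat m,m)=\frac1n\sum_{i=1}^n\big(\hat m_i-m(x_i)\big)^2 .$$

The usual rules for choosing a fit need access to the smoother. Cross-validation recomputes it (Härdle and Marron, 1985), and generalized cross-validation uses its trace (Li, 1987). For nonlinear fits, Bellec and Zhang (2021) obtain oracle inequalities under Gaussian errors from Stein's unbiased risk estimate, which uses the divergence. Chaudhuri and Chatterjee (2023) show that cross-validated trend filtering nearly attains the optimally tuned rates. Even the black-box rule of Hutter (2007) applies the smoother to fictitious data. Serial correlation can make cross-validation fail (Hart, 1991), although optimal modifications exist for kernel estimates (Hall, Lahiri and Polzehl, 1995).

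A different tradition keeps the fit whose residuals look most like noise. Braun and Rousson (2000) minimize the Box–Pierce statistic. Rust and O'Leary (2008) and Lanza, Pragliola and Sgallari (2020) use related criteria for inverse problems. Davies and Kovac (2001) constrain sums of residuals at all scales.

Our starting point is the paper of Brunel-Piccinini and Larramendy-Valverde (2004). They minimize the absolute lag-one autocovariance of the residuals and state that this rule is asymptotically optimal. Their argument subtracts $n^{-1}\sum\varepsilon_j\varepsilon_{j+1}$ inside the absolute value. That term has order $n^{-1/2}$, against $n^{-4/5}$ for the loss, and subtracting it can change the minimizer. We therefore do not use their theorem. Their idea of matching a measure of residual dependence to $d_A$ does, however, suggest a question.

*Is there a single measure of the non-whiteness of the residuals that is asymptotically equal to the loss, with no unknown term to subtract and no knowledge of the smoother?*

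We show that there is, for a fixed smooth $m$ and for the errors and the kernel, penalized and isotonic fits specified in Section 3.1. We know of no earlier published result of this kind. It also gives a selection rule with oracle ratio tending to one across linear and nonlinear fits, under unknown short-range correlation.

Section 2 defines the criterion. Section 3 contains the assumptions, the theorem and its proof. Section 4 shows that the class of smoothers must be restricted. Auxiliary estimates are collected in Appendix A.

## 2 The selection rule

For two laws on a Euclidean space, let $W^2(\mu,\nu)$ be the infimum of $\mathbb E\|Z-Z'\|^2$ over all pairs with $Z\sim\mu$ and $Z'\sim\nu$. The following identity explains why we measure whiteness by this distance. It applies the optimality criterion of Knott and Smith (1984) to residuals. García Trillos and Sen (2023) use transport in denoising for a different purpose, to match the law of the estimate to that of the signal.

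**Proposition 1** *Let $\varepsilon$ be any square integrable random vector, and let $\hat m=F(Y)$ have finite risk. Then*
$$n^{-1}W^2\big(\mathcal L(e),\mathcal L(\varepsilon)\big)\le \mathbb E\,d_A(\hat m,m).$$
*Equality holds if $y\mapsto y-F(y)$ is the gradient of a convex function. This covers symmetric linear smoothers with eigenvalues at most one, and least squares with any closed proper convex penalty.*

**Proof :** The inequality follows from $e-\varepsilon=m-\hat m$. Suppose that $e=\nabla\phi(m+\varepsilon)$ with $\phi$ convex. Any coupling of the two laws can be realized as $(e,\varepsilon')$ with $\varepsilon'\sim\varepsilon$, and
$$\langle e,\varepsilon'-\varepsilon\rangle\le\phi(m+\varepsilon')-\phi(m+\varepsilon).$$
The variable $\phi(m+\varepsilon)$ is integrable, since it lies between an affine function of $\varepsilon$ and $\phi(m)+\langle e,\varepsilon\rangle$. The right side thus has mean zero, so $\mathbb E\|e-\varepsilon'\|^2\ge\mathbb E\|e-\varepsilon\|^2$. For penalized least squares, $\phi$ is the Moreau envelope of the penalty (Moreau, 1965). □

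We observe only one residual vector, so its law must be replaced by local empirical laws. Put
$$L=\lceil(\log n)^{1/4}\rceil,\qquad N=\lceil\exp\sqrt{\log n}\,\rceil,$$
and let $\mathcal B_n$ be the set of powers of two in $[N,n/N^2]$. For $b\in\mathcal B_n$, divide the indices, starting from $1$, into *blocks* of length $b$. Group $L$ consecutive blocks into a *patch*, and $N$ consecutive patches into a *cell*. Only the cells contained in $\{1,\dots,n\}$ are kept.

Given $v\in\mathbb R^n$, a patch determines a point of $\mathbb R^L$ whose coordinates are the block sums of $v$ divided by $\sqrt b$. Let $\mu_Q(v)$ be the empirical law of the $N$ points from the cell $Q$. With $\Gamma_s=\mathcal N(0,s^2I_L)$, define
$$D_b(v)^2=\min_{s\ge0}\ \frac Nn\sum_Q W^2\big(\mu_Q(v),\Gamma_s\big), \tag{1}$$
$$T_n(v)=\max\big\{D_b(v)^2:\ b\in\mathcal B_n,\ D_b(v)^2\ge (bL)^{-1}\big\}, \tag{2}$$
where the maximum of the empty set is $0$. The rule is

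$$\textit{among the candidate fits, keep one that minimizes } T_n(Y-\hat m). \tag{3}$$

Following Shibata (1981), we call a rule asymptotically optimal if its loss, divided by the smallest loss among the candidates, tends to one in probability.

## 3 Asymptotic optimality of the transport criterion

### 3.1 Notations and Assumptions

**(A₁)** For $i\ge1$, $\varepsilon_i=\zeta_i+U_{i+1}-U_i$. The $\zeta_i$ are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $\mathbb E\zeta_1^{20}<\infty$. Moreover $\sup_i\mathbb E\,U_i^{10}<\infty$.

Independent errors correspond to $U=0$. The $U_i$ may depend on the $\zeta_i$. Hence (A₁) also covers linear processes $\sum_{j\ge0}c_j\zeta'_{i-j}$ with innovations as above, $\sum j|c_j|<\infty$ and $\sum c_j\neq0$ (Phillips and Solo, 1992).

**(A₂)** The function $m$ is fixed and belongs to $C^r[0,1]$ for some integer $r\ge1$.

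**(A₃)** Fix $\gamma\in(0,1/2)$ and $C_0\ge1$. The family $\mathcal F_n$ consists of all the following fits. Each has a smoothing length $\ell$.

- **(K)** *If $r\ge2$:* local linear estimates with kernel $K$ and local bandwidth $h\,g(x_i)$. Here $K$ is a symmetric $C_0$-Lipschitz density on $\mathbb R$ supported in $[-1,1]$. The function $g:[0,1]\to[1/C_0,1]$ is $C_0$-Lipschitz, and $n^\gamma\le\ell=nh\le n^{1-\gamma}$.

- **(P)** Minimizers over $f\in\mathbb R^n$ of
$$\frac12\sum_{i=1}^n(Y_i-f_i)^2+\frac1\ell\sum_{i=1}^{n-q}\rho\big(\ell^{q+1/2}\Delta^qf_i\big),\qquad \Delta f_i=f_{i+1}-f_i .$$
Here $1\le q\le r$ and $n^\gamma\le\ell\le C_0n^{2q/(2q+1)}$. The function $\rho\ge0$ is convex, and $C_0^{-1}|t|^p-C_0\le\rho(t)\le C_0(1+|t|^p)$ for some $p\in[1,2]$.

- **(I)** *If $\min m'>0$:* the least squares nondecreasing fit, with $\ell=n^{2/3}$.

Away from the boundary, (K) with $g\equiv1$ is the Priestley–Chao estimate with weights normalized to sum to one. In (P), $\rho(t)=t^2$ gives discrete smoothing splines. The choice $\rho(t)=|t|$ gives total variation denoising and trend filtering. The upper limit for $\ell$ in (P) is an arbitrary constant times the usual minimax tuning (Mammen and van de Geer, 1997; Tibshirani, 2014).

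The remaining notation is used only in the proofs.

*The good event.* For each $\alpha>0$, Lemma 4 provides events $\Omega_n$ with $\liminf\mathbb P(\Omega_n)\ge1-\alpha$ on which the errors satisfy four bounds. One of them is
$$\frac Nn\sum_QW^2\big(\mu_Q(\varepsilon),\Gamma_\sigma\big)\le\frac{\omega_n}{bL}\quad\text{for all }b\in\mathcal B_n, \tag{4}$$
with $\omega_n\to0$ deterministic. All arguments in this section are deterministic on $\Omega_n$.

*Scaling.* For a fit with smoothing length $\ell$, put
$$u=\sqrt\ell\,(\hat m-m),\qquad \xi=\sqrt\ell\,\varepsilon,\qquad\partial=\ell\Delta .$$
Write $(v,w)=n^{-1}\sum v_iw_i$, $|v|_p=(n^{-1}\sum|v_i|^p)^{1/p}$ and $V(v)=|\partial v|_1+|v|_2$. For $v\in\mathbb R^n$, the vector $\partial^kv$ has $n-k$ entries. Thus $|u|_2^2=\ell\,d_A$ and $\sqrt\ell\,e=\xi-u$.

*Blocks.* For $\eta\in(0,1)$, let $b$ be the power of two in $(\eta\ell/2,\eta\ell]$. It belongs to $\mathcal B_n$ for large $n$. Let $\Pi$ be the orthogonal projection that averages over blocks of length $b$. To avoid incomplete blocks, $\Pi$ acts on $\{1,\dots,n'\}$, where $n'=n+o(n)$ is the least multiple of $\max\mathcal B_n$ with $n'\ge n$. We continue $\xi$ by the subsequent errors and other vectors of $\mathbb R^n$ by zeros.

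Let $G$ be the union of the cells. Since $NLb=o(n)$, we have $\sharp G=n-o(n)$. Put $\bar v=1_G\Pi v$ and $X=\bar\xi$. A *rearrangement* $\pi$ permutes the patches within each cell and preserves the order inside each patch. By Birkhoff's theorem,
$$\frac Nn\sum_QW^2\big(\mu_Q(v),\mu_Q(v')\big)=\min_\pi|\bar v-\pi\bar v'|_2^2 . \tag{5}$$

*Small terms.* Inequalities are asserted for $n$ large enough given $\eta$. They are uniform over $\Omega_n$, the fits and the rearrangements. The positive constants $c,C$ do not depend on $n$ or $\eta$. A term $o(1)$ tends to zero for fixed $\eta$. The letter $\kappa$ denotes any nonnegative bound with $\lim_{\eta\to0}\limsup_{n\to\infty}\kappa=0$. These symbols may change from line to line.

### 3.2 Optimality result

**Theorem 1**

*(a) Assume (A₁), with $m$ arbitrary. For every $\delta>0$, with probability tending to one,*
$$T_n(Y-f)\le(1+\delta)\,d_A(f,m)\quad\text{for all }f\in\mathbb R^n .$$

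*(b) Under (A₁–A₃),*
$$\sup_{\hat m\in\mathcal F_n}\left|\frac{T_n(Y-\hat m)}{d_A(\hat m,m)}-1\right|\longrightarrow0\quad\text{in probability.}$$

*(c) Under (A₁–A₃), let $H_n$ be any nonempty finite subset of $\mathcal F_n$, of any size and possibly depending on the data. The fit $\tilde m$ selected from $H_n$ by (3) satisfies*
$$\frac{d_A(\tilde m,m)}{\min_{\hat m\in H_n}d_A(\hat m,m)}\longrightarrow1\quad\text{in probability.}$$

Suprema that are not measurable are handled with outer probability. The proof rests on three properties of a family of fits.

- **(C₁)** $|u|_2\ge c$.
- **(C₂)** $|u-\Pi u|_2\le\kappa|u|_2$.
- **(C₃)** There is a vector $w$ supported in $G$ such that $|u-w|_2\le\kappa|u|_2$ and $(X-w,\ \pi X-X)\le\kappa$ for every rearrangement $\pi$.

The last property is the one-sample counterpart of the convexity in Proposition 1. It says that matching each residual patch with its own error patch is nearly optimal.

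**Lemma 1** *On a subfamily of $\mathcal F_n$ satisfying (C₁–C₃), $T_n(e)\ge(1-\kappa)\,d_A(\hat m,m)$.*

**Lemma 2** *The fits (P) and (I) satisfy (C₁–C₃).*

**Lemma 3** *The fits (K) satisfy (C₁–C₃).*

**Proof of Theorem 1 :** Take $s=\sigma$ in (1). By the triangle inequality, (4) and (5),
$$D_b(Y-f)\le d_A(f,m)^{1/2}+\big(\omega_n/(bL)\big)^{1/2}.$$
If $b$ enters the maximum (2), the last term is at most $\sqrt{\omega_n}\,D_b(Y-f)$. Hence $T_n(Y-f)\le(1-\sqrt{\omega_n})^{-2}d_A(f,m)$ on $\Omega_n$. Since $\alpha$ is arbitrary, this proves (a).

Lemmas 1–3 give $T_n(e)/d_A\ge1-\kappa$ on $\Omega_n$, uniformly over $\mathcal F_n$. The left side does not involve $\eta$. Letting $n\to\infty$, then $\eta\to0$, then $\alpha\to0$, and using (a), we obtain (b).

When the supremum in (b) is at most $\delta<1$, the ratio in (c) lies between $1$ and $(1+\delta)/(1-\delta)$. □

**Proof of Lemma 1 :**

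*i — The error is nearly orthogonal to $X$.* By (4),
$$\ell\,\frac Nn\sum_QW^2\big(\mu_Q(\varepsilon),\Gamma_\sigma\big)=o(1). \tag{6}$$
Comparing second moments gives $|X|_2=\sigma\sqrt{\ell/b}+o(1)\ge c\eta^{-1/2}$.

Let $\Pi'$ be the block projection associated with $\sqrt\eta$ in place of $\eta$. Since $\Pi'\Pi=\Pi'$, Lemma 5(i) gives $|\Pi'X|_2\le C\eta^{-1/4}$. Applying (C₂) to $\Pi'$,
$$|(u,X)|\le|u-\Pi'u|_2|X|_2+|u|_2|\Pi'X|_2\le\kappa|u|_2|X|_2 .$$
Consequently
$$|u-t'X|_2\ge(1-\kappa)|u|_2\quad\text{for every real }t'. \tag{7}$$

*ii — The transport cost.* Let the minimum defining $D_b(e)$ be attained at $s=t\sigma$. By (5), (6) and the triangle inequality,
$$\sqrt\ell\,D_b(e)\ge\min_\pi|X-\bar u-t\pi X|_2-t\,o(1). \tag{8}$$
Taking $s=0$ in (1) bounds the left side by $|X-\bar u|_2$. Therefore $t(|X|_2-o(1))\le2|X|_2+2|u|_2$, and (C₁) gives $t\le C|u|_2$.

Put $y=X-w$. Since $w$ is supported in $G$, (C₂) and (C₃) give $|\bar u-w|_2\le|\Pi u-w|_2\le\kappa|u|_2$. By (C₃) and (C₁), for every $\pi$,
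$$|y-t\pi X|_2^2=|y-tX|_2^2-2t\,(y,\pi X-X)\ge|w-(1-t)X|_2^2-\kappa|u|_2^2 .$$
Combining this with (7) and (8) yields $D_b(e)^2\ge(1-\kappa)\,d_A$.

For small $\eta$, this lower bound is at least $c/\ell$ by (C₁). It exceeds $(bL)^{-1}$ because $bL/\ell\to\infty$. So $b$ enters the maximum (2). □

**Proof of Lemma 2 :** We cut the error into patches, rearrange them, and use the result as a competitor in the minimization. Cut-off arguments of this type are standard in variational homogenization; see Dal Maso and Modica (1986).

Treat (I) as the case $q=1$ in which $\rho=0$ on $[0,\infty)$ and $\rho=+\infty$ elsewhere. Put
$$a=\ell^{q+1/2}\Delta^qm,\qquad J(v)=\frac1n\sum_{i=1}^{n-q}\rho(a_i+\partial^qv_i).$$
By (A₂) and the upper bound on $\ell$,
$$|a|_\infty\le C,\qquad |a_i-a_j|=o(1)\ \text{ if }|i-j|\le NLb . \tag{9}$$
In case (I), also $a_i\ge a_*:=\min m'>0$.

The vector $u$ minimizes $\frac12|v|_2^2-(\xi,v)+J(v)$. Hence
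$$(\xi-u,\ v-u)\le J(v)-J(u)\quad\text{for all }v\in\mathbb R^n. \tag{10}$$

*i — Upper bounds.* Taking $v=0$ gives $|u|_2^2+J(u)\le(\xi,u)+C$.

In case (P), $J(u)\ge c|\partial^qu|_p-C$, and Lemma 6 gives $V(u)\le C(|\partial^qu|_p+|u|_2)$. Apply Lemma 5(iii) with a fixed value of $\eta$, small enough that the term in $|\partial^qu|_p$ is absorbed by $J(u)$. Using Lemma 6 once more, we obtain
$$V(u)\le C,\qquad|\partial^ku|_p\le C\quad(0\le k\le q). \tag{11}$$

In case (I), $\hat m_1$ is the smallest average of an initial segment of $Y$, and $\hat m_n$ is the largest average of a final segment. Both are bounded, by Lemma 4(iv). Monotonicity gives $|\partial u|_1=\sum_i|\Delta(\hat m-m)_i|\le C$. Lemma 5(iii) then gives $|u|_2^2\le C(1+|u|_2)$. So (11) holds with $p=1$.

*ii — Proof of (C₁).* Take a power of two $b'=B\ell$ with $B_0\le B<2B_0$, where $B_0$ is a constant to be chosen. Let $\psi$ and $\Psi_{b',j}$ be as in Lemma 4, and set
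$$v_i=\theta B^q\sum_{j\le n/b'}\operatorname{sign}(\Psi_{b',j})\,\psi(i/b'-j+1).$$
Here $\theta=1$ in case (P), and $\theta=a_*/\|\psi'\|_\infty$ in case (I). Then $|\partial^qv|_\infty\le\theta\|\psi^{(q)}\|_\infty$, so $J(v)\le C$ with $C$ independent of $B_0$.

Lemma 4(ii) gives $(\xi,v)\ge cB^{q-1/2}$. On the other hand, (10), (11) and Lemma 5(iii) give $(\xi,v)\le(u,v)+C$. Fix $B_0$ so large that these inequalities force $(u,v)\ge1$. Since $|v|_2\le CB_0^q$, property (C₁) follows.

*iii — The competitors.* Choose a sequence $0\le\chi\le1$ that vanishes outside $G$ and within distance $b\sqrt L$ of the ends of each patch. It equals one at the points of $G$ farther than $2b\sqrt L$ from these ends, and satisfies $|\Delta^k\chi|\le C(b\sqrt L)^{-k}$ for $1\le k\le q$. Then $|1-\chi|_1=o(1)$ and $|\partial^k\chi|_\infty=o(1)$. Define
$$w=\chi u\ \text{ in case (P)},\qquad w=(1-\eta)\chi\,[u]\ \text{ in case (I)},$$
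where $[u]$ is $u$ truncated to $[-1/\eta,1/\eta]$. In both cases $w_i$ lies between $0$ and $u_i$. By (11) and $|u-[u]|_1\le\eta|u|_2^2$,
$$V(w)\le C,\qquad|u-w|_1\le C\eta+o(1). \tag{12}$$

Let $\tau$ be either a rearrangement or a shift by at most $b$ places. Since $w$ vanishes near the ends of the patches, $\partial^k\tau w=\tau\partial^kw$ for $k\le q$. In particular $V(\tau w)=V(w)$. We claim that
$$J(\tau w)\le J(u)+o(1). \tag{13}$$

In case (P), convexity and the growth bound give $|\rho(t)-\rho(t')|\le C(1+|t|+|t'|)^{p-1}|t-t'|$. By Hölder's inequality, $v\mapsto n^{-1}\sum\rho(v_i)$ is then Lipschitz for $|\cdot|_p$ on bounded sets. The discrete Leibniz formula and (11) give $|\partial^qw-\chi\partial^qu|_p=o(1)$. Since $\rho$ is convex and nonnegative,
$$J(w)\le\frac1n\sum_i\big\{\chi_i\,\rho(a_i+\partial^qu_i)+(1-\chi_i)\rho(a_i)\big\}+o(1)\le J(u)+o(1).$$
Let $\tau(i)$ be the new position of the index $i$. Summing over the support of $\partial^q w$,
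$$J(\tau w)-J(0)=\frac1n\sum_i\big\{\rho(a_{\tau(i)}+\partial^qw_i)-\rho(a_{\tau(i)})\big\}=J(w)-J(0)+o(1)$$
by (9). This proves (13) in case (P).

In case (I), $\partial[u]_i\ge\min(\partial u_i,0)\ge-a_i$. Thus $\partial w_i\ge-(1-\eta)a_i-o(1)$, and (9) gives
$$a_{\tau(i)}+\partial w_i\ge\eta a_*-o(1)\ge0 .$$
Hence $J(\tau w)=0=J(u)$.

*iv — Proof of (C₂) and (C₃).* Since $\eta^{-1/2}\eta^{4/5}\to0$, Lemma 5(iii) shows that
$$V(v)\le C\ \text{ and }\ |v|_1\le C\eta+o(1)\quad\Longrightarrow\quad|(\xi,v)|\le\kappa. \tag{14}$$
By (12), this applies to $u-w$. Taking $v=w$ in (10) and using (13),
$$|u-w|_2^2\le(u,u-w)\le(\xi,u-w)+o(1)\le\kappa .$$
Taking $v=\tau w$ then gives
$$(\xi-w,\tau w-w)=(\xi-u,\tau w-u)+(\xi-u,u-w)+(u-w,\tau w-w)\le\kappa. \tag{15}$$

First let $\tau$ be a shift. Then $|\tau w-w|_1\le\eta|\partial w|_1$, so (14) applies to $\tau w-w$. Since $-(w,\tau w-w)=\frac12|\tau w-w|_2^2$, inequality (15) gives $|\tau w-w|_2\le\kappa$. Therefore
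$$|w-\Pi w|_2^2=\frac1{2bn}\sum_{i,i'\text{ in the same block}}(w_i-w_{i'})^2\le\max_{\text{shifts }\tau}|\tau w-w|_2^2\le\kappa .$$
Together with $|u-w|_2\le\kappa$ and (C₁), this proves (C₂).

Now let $\tau=\pi$ be a rearrangement. The vector $\pi w-w$ is supported in $G$, so Lemma 5(ii) allows us to replace $\xi$ by $X$ in (15). With $y=X-w$,
$$(y,\pi X-X)=(y,\pi y-y)+(y,\pi w-w)\le-\tfrac12|\pi y-y|_2^2+\kappa\le\kappa .$$
This proves (C₃). □

**Proof of Lemma 3 :** Write $\hat m=SY$ with $S=(s_{ij})$. The normalized $2\times2$ moment matrices of the local linear fit are uniformly invertible. Indeed, $K\le C_0$, each half of $K$ has mass $1/2$, and at least one half of each window lies in the design. It follows that $s_{ij}=0$ for $|i-j|>\ell$, and
$$|s_{ij}|\le C/\ell,\qquad|s_{i,j+1}-s_{ij}|\le C/\ell^2. \tag{16}$$
For $\ell<i\le n-\ell$, symmetry of $K$ gives $s_{ij}=k^{(i)}_{i-j}$. Here $k^{(i)}$ is the probability vector on $\mathbb Z$ proportional to $K\big(j/(\ell g(x_i))\big)$. We have $u=S\xi+\beta$, where $\beta=\sqrt\ell\,(Sm-m)$.

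*i — The bias.* Put $\Lambda=\sqrt\ell\,h^2\|m''\|_\infty$. Since $S$ reproduces affine functions, $|\beta|_\infty\le C\Lambda$. For $\ell<i\le n-\ell$, Taylor's formula gives
$$\beta_i=\tfrac12\sqrt\ell\,h^2g(x_i)^2m''(x_i)\int t^2K(t)\,dt+o(1)\Lambda .$$
The integral is bounded below, so $|\beta|_2\ge c\Lambda$. The functions $g^2m''$ are equicontinuous and the cells have length $o(n)$. Hence there is a vector $\beta^*$, supported in $G$ and constant on each cell, with $|\beta-\beta^*|_2\le o(1)|\beta|_2$.

*ii — The noise.* By (16), $V(S^\top v)\le C|v|_2$ for every $v$. Duality and Lemma 5 give
$$|S\xi|_2\le C,\qquad|S\xi-SX|_2\le\kappa .$$

For a cell $Q$, let $k^Q$ be the vector $k^{(i)}$ at its first index. Let $A_Q=(k^Q_{i-j})$ be the corresponding Toeplitz matrix on one patch. It is symmetric, with nonnegative entries and row sums at most one. Define $S^*$ to act as $\Pi A_Q\Pi$ on each patch of $Q$, and as zero outside $G$. Then $S^*$ is symmetric, has operator norm at most one, and commutes with every rearrangement.

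Consider the rows $i\in G$ farther than $2\ell$ from the ends of their patch. The Lipschitz conditions on $K$ and $g$ give $|s_{ij}-s^*_{ij}|\le(C\eta+o(1))/\ell$, and both entries vanish for $|i-j|>3\ell$. By Schur's test and $|X|_2\le C\eta^{-1/2}$, these rows contribute at most $C\eta^{1/2}+o(1)$ to $|(S-S^*)X|_2$.

There are $o(n)$ other rows. Since $|SX|_{10}+|S^*X|_{10}\le C\eta^{-1/2}$, they contribute $o(1)$ by Hölder's inequality. Finally $|\beta|_2\le|u|_2+C$. Thus
$$w:=S^*X+\beta^*\quad\text{satisfies}\quad \Pi w=w,\qquad|u-w|_2\le\kappa(1+|u|_2). \tag{17}$$

*iii — The three properties.* In normalized block coordinates, $S^*$ acts on each patch of $Q$ as an $L\times L$ contraction $M_Q$. For suitable vectors $t_Q\in\mathbb R^L$,
$$|w|_2^2=\ell\,\frac Nn\sum_Q\int\|M_Qz+t_Q\|^2\,\mu_Q(\varepsilon)(dz).$$
By (6), replacing each $\mu_Q(\varepsilon)$ by $\Gamma_\sigma$ changes the square root of this expression by $o(1)$. Each Gaussian integral is at least $\sigma^2\operatorname{tr}M_Q^2$.

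At least $L/2$ rows of $M_Q$ sum to one, and each row has at most $C\ell/b$ nonzero entries. By the Cauchy–Schwarz inequality, $\operatorname{tr}M_Q^2\ge cLb/\ell$. There are $\sharp G/(NLb)$ cells, so $|w|_2\ge c$. Using (17) with one sufficiently small $\eta$ proves (C₁). Then (17) gives $|u-w|_2\le\kappa|u|_2$ and (C₂).

Finally, $\beta^*$ is invariant under rearrangements and $I-S^*$ is positive semidefinite. Since $S^*$ commutes with $\pi$,
$$(X-w,\pi X-X)=\big((I-S^*)X,\pi X-X\big)=-\tfrac12\big((I-S^*)(\pi X-X),\pi X-X\big)\le0 .$$
This proves (C₃). □

## 4 Scope of the result

Part (a) of Theorem 1 holds for every fit. Part (b) cannot be extended to all local linear filters, whatever statistic is used. The reason is that Gaussian residuals do not reveal the phase of a filter.

**Proposition 2** *Let $m=0$ and let the errors be independent $\mathcal N(0,\sigma^2)$. Fix $K$ as in (K), and take integers $\ell\to\infty$ with $\ell/n\to0$. Let $S$ be circular convolution with weights $k_j\propto K(j/\ell)$ summing to one. There is a circular convolution $S'$, with weights on $\{0,\dots,2\ell\}$ summing to one, such that $Y-SY$ and $Y-S'Y$ have the same law, while*
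$$d_A(S'Y,m)\ge\big(\tfrac54-o_P(1)\big)\,d_A(SY,m).$$
*No sequence of functions of the residuals estimates both losses with ratio tending to one in probability.*

**Proof :** The trigonometric polynomial $f(\omega)=1-\sum_jk_je^{\mathrm ij\omega}$ takes values in $[0,2]$. By the Fejér–Riesz theorem, $f(\omega)=|P(e^{\mathrm i\omega})|^2$ for a real polynomial $P$ of degree at most $\ell$, and $P(1)=0$. Give $S'$ the transfer function $1-P^2$. The two residual filters have the same modulus, so the Gaussian residual vectors have the same law.

Take integrals and variances with respect to the uniform law on the circle. The two expected losses are $\sigma^2\int(1-f)^2=\sigma^2\sum k_j^2$ and $\sigma^2\int|1-P^2|^2$. Since $|P(0)|\le\int\sqrt f$ and $f\le2$, the second exceeds the first by
$$2\sigma^2\Big(\int f-P(0)^2\Big)\ge2\sigma^2\operatorname{Var}\sqrt f\ge\frac{\sigma^2}4\operatorname{Var}f=\frac{\sigma^2}4\sum_{j\ne0}k_j^2 .$$
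Here $k_0^2=O(\ell^{-2})$, whereas $\sum k_j^2\ge c/\ell$.

Both smoothers have operator norm at most $3$. For each of them, $n\,d_A$ is therefore a Gaussian quadratic form whose variance is at most a constant times its mean, and that mean tends to infinity. So each loss is equivalent in probability to its expectation. Both assertions follow. □

Theorem 1 has other limitations. It concerns a fixed function on a regular grid, and it is not asserted uniformly over smoothness balls. Penalized fits with $\ell\gg n^{2q/(2q+1)}$ are covered only by part (a). The values of $L$ and $N$ were chosen for the proof, and $L$ grows very slowly. We have run no simulations and make no claim about moderate sample sizes.

## 5 Appendix A : Technical Lemmas

Fix a nonzero function $\psi\in C^\infty(\mathbb R)$ with compact support in $(0,1)$. For a power of two $b$, put
$$Z_{b,j}=b^{-1/2}\sum_{(j-1)b<i\le jb}\varepsilon_i,\qquad\Psi_{b,j}=b^{-1/2}\sum_i\psi(i/b-j+1)\,\varepsilon_i .$$

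**Lemma 4** *Assume (A₁). For every $\alpha>0$ there are constants $c,C>0$, a sequence $\omega_n\to0$, and events $\Omega_n$ with $\liminf\mathbb P(\Omega_n)\ge1-\alpha$, on which:*

*(i) $\sum_{j\le2n/b}Z_{b,j}^{10}\le Cn/b$ for all powers of two $1\le b\le n$;*

*(ii) $\sum_{j\le n/b}|\Psi_{b,j}|\ge cn/b$ for all $b\in\mathcal B_n$;*

*(iii) inequality (4) holds;*

*(iv) $\big|\sum_{i=1}^k\varepsilon_i\big|+\big|\sum_{i=n-k+1}^n\varepsilon_i\big|\le Ck$ for all $k\le n$.*

**Proof :** We separate the contributions of $\zeta$ and $U$.

*(i)* The $\zeta$-parts of the $Z_{b,j}$ are independent in $j$. They have bounded twentieth moments, by the Marcinkiewicz–Zygmund inequality. The average of their tenth powers thus has bounded mean and variance $O(b/n)$. These variances have a bounded sum over the dyadic $b\le n$, so the largest average is $O_P(1)$. The $U$-parts telescope, and the average of their tenth powers has mean $O(b^{-5})$, which is summable.

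*(ii)* The $\zeta$-parts of the $\Psi_{b,j}$ are independent, with variances bounded below and fourth moments bounded above. Their first absolute moments are therefore bounded below. Chebyshev's inequality gives the bound for these parts, with total failure probability $O(\sum_{b\in\mathcal B_n}b/n)=o(1)$. By summation by parts, each $U$-part has first absolute moment $O(b^{-1/2})$, and $\sum_{b\in\mathcal B_n}b^{-1/2}=o(1)$.

*(iii)* We use the following result of Rio (2009): for independent, identically distributed, centred variables with variance $\sigma^2$ and a finite fourth moment,
$$W\Big(\mathcal L\big(b^{-1/2}\textstyle\sum_{i\le b}\zeta_i\big),\,\mathcal N(0,\sigma^2)\Big)=O(b^{-1/2}).$$
Couple the blocks independently with Gaussian variables, and note that each $U$-part has mean square $O(1/b)$. This gives
$$\mathbb E\,W^2\big(\mu_Q(\varepsilon),\Gamma_\sigma\big)\le CL/N+C\,\mathbb E\,W^2(\nu,\Gamma_\sigma),$$
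where $\nu$ is the empirical law of $N$ independent points with law $\Gamma_\sigma$.

Put $t=\lceil\log n\rceil$, and round each coordinate to the nearest point of $t^{-1}\mathbb Z\cap[-t,t]$. This costs at most $CL/t^2$ in mean square. The grid has $M=(2t^2+1)^L=N^{o(1)}$ points and squared diameter $4t^2L$. The expected total variation distance between the two rounded laws is at most $\sqrt{M/N}$. Hence
$$\mathbb E\,W^2(\nu,\Gamma_\sigma)\le CL/t^2+Ct^2L\sqrt{M/N}=o(1/\log n).$$
There are at most $n/(NLb)$ cells for each $b$, and $O(\log n)$ values of $b$. So the expectation of $\max_b\,bL\frac Nn\sum_QW^2(\mu_Q(\varepsilon),\Gamma_\sigma)$ tends to zero. Markov's inequality gives (iii).

*(iv)* For $\zeta$, use the strong law of large numbers and the invariance in law of $(\zeta_1,\dots,\zeta_n)$ under reversal. For $U$, the sums telescope. The largest of the averages therefore has second moment at most $C\sum_k k^{-2}$. □

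**Lemma 5** *On $\Omega_n$, with the notation of Section 3.1, for every $v\in\mathbb R^n$:*

*(i) $|\Pi\xi|_{10}\le C\eta^{-1/2}$ and $|\Pi\xi-X|_2=o(1)$;*

*(ii) $|(\xi-\Pi\xi,v)|\le C\eta^{1/4}V(v)$;*

*(iii) $|(\xi,v)|\le C\eta^{1/4}V(v)+C\eta^{-1/2}|v|_1^{4/5}|v|_2^{1/5}$. In particular, $|(\xi,v)|\le CV(v)$.*

**Proof :** On the $j$-th block, $\Pi\xi=\sqrt{\ell/b}\,Z_{b,j}$. Lemma 4(i) gives the first bound in (i). The second follows by Hölder's inequality, because $\Pi\xi$ and $X$ differ at $o(n)$ indices.

For (ii), let $\tilde\varepsilon_{k,j}$ and $\tilde v_{k,j}$ be the orthonormal Haar coefficients of $\varepsilon$ and $v$ on the blocks of length $k=2,4,\dots,b$. Then
$$(\xi-\Pi\xi,v)=\frac{\sqrt\ell}n\sum_{k,j}\tilde\varepsilon_{k,j}\tilde v_{k,j}.$$
The total variation of $v$, including its final jump to zero, is at most $2(n/\ell)V(v)$. Also $\tilde\varepsilon_{k,j}=(Z_{k/2,2j-1}-Z_{k/2,2j})/\sqrt2$. Therefore
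$$\sum_j|\tilde v_{k,j}|\le C\sqrt k\,\frac n\ell\,V(v),\qquad\sum_{k,j}\tilde v_{k,j}^2\le n|v|_2^2,\qquad\sum_j\tilde\varepsilon_{k,j}^{10}\le C\frac nk .$$

The terms with $|\tilde\varepsilon_{k,j}|\le(\ell/k)^{1/4}$ contribute at most
$$C\sum_k(k/\ell)^{1/4}\,V(v)\le C\eta^{1/4}V(v).$$
For the other terms, $\tilde\varepsilon_{k,j}^2\le(k/\ell)^2\,\tilde\varepsilon_{k,j}^{10}$. By the Cauchy–Schwarz inequality they contribute at most
$$C\Big(\sum_k k/\ell\Big)^{1/2}|v|_2\le C\eta^{1/2}|v|_2 .$$
This proves (ii).

Part (iii) follows from (i), (ii) and $|v|_{10/9}\le|v|_1^{4/5}|v|_2^{1/5}$. Its last assertion is the case $\eta=1/2$. □

**Lemma 6** *There is a constant $C$, depending only on $q$, such that for $C\le\ell\le n$, $1\le p\le2$, $0\le k\le q$ and $v\in\mathbb R^n$,*
$$|\partial^kv|_p\le C\big(|\partial^qv|_p+|v|_p\big).$$

**Proof :** This is the discrete form of a classical interpolation inequality. Work on an interval of $\lfloor\ell\rfloor$ indices, using only the differences computed inside it. Write $v=P+R$, where $P$ is the polynomial of degree less than $q$ that matches the first $q$ values of $v$.

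Summing $q-k$ times gives $\|\partial^kR\|_p\le C\|\partial^qv\|_p$. After rescaling the interval to $[0,1]$, equivalence of norms on polynomials of degree less than $q$ gives
$$\|\partial^kP\|_p\le C\|P\|_p\le C\big(\|v\|_p+\|R\|_p\big).$$
Cover $\{1,\dots,n\}$ by such intervals with bounded multiplicity, so that any $q+1$ consecutive indices lie in one of them. Summing the $p$-th powers completes the proof. □
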